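\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\n}{\mathcal N}
\newcommand{\cf}{\mathcal F}
\newcommand{\cg}{\mathcal G}
\newcommand{\cw}{\mathcal W}
\newcommand{\ce}{\mathcal E}
\newcommand{\ep}{\varepsilon}
\newcommand{\vph}{\varphi}
\newcommand{\al}{\alpha}
\newcommand{\hs}{\hat\sigma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Reach}{Reach}
\DeclareMathOperator{\pack}{pack}

\title{Greedy Recombination Interpolation in a Nearly Optimal Number of Steps}
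\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Greedy Recombination Interpolation Method} (GRIM) of Lyons and McLeod sparsifies a linear combination of features. Each step selects the linear functional on which the current approximation is worst, and then recombines the features to match the selected functionals within a tolerance. Their convergence theorem controls the number of steps by a packing-type number of the data. We give a randomised way of carrying out the recombination, using only the functionals selected so far, for which the expected number of steps is $O(D\log 2D)$. Here $D-1$ is the \emph{shattering dimension} of the absolutely convex hull of the data, at a scale proportional to the target accuracy. The result holds in every real Banach space, and the original bound remains valid. Up to the logarithm, and constant factors in size and scale, no recombination rule does better. The logarithm disappears under any polynomial bound on the dimension. For bounded data, the dependence on the packing number improves from linear to logarithmic. We also prove that both the tolerance and the randomisation are necessary.
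\end{abstract}

{\small\tableofcontents}

\section{Introduction}
\label{intro}

Let $\vph$ be a linear combination of a large number of \emph{features} in a Banach space $X$, and let $\Sigma\subset X^*$ be a finite set of linear functionals, called the \emph{data}. We seek a combination $u$ of few features with $|\sigma(\vph-u)|\le\ep$ for all $\sigma\in\Sigma$. Cubature, kernel quadrature and the pruning of a layer of a neural network all lead to problems of this form.

Lyons and McLeod \cite{LM22} introduced GRIM for this task. Step $t$ adds the worst approximated functional to a list. It then uses \emph{recombination} \cite{LL12,Tch15} to match $\vph$ on the list, up to a tolerance $\ep_0$, with at most $t+1$ features. The number of steps therefore controls the sparsity of the output, the number of searches through $\Sigma$, and the number of functionals that are ever passed to recombination. The main theorem of \cite{LM22} bounds it by an integer $N$, which is itself at most a packing number of $\Sigma$. We know of no later improvement of that theorem. Related greedy methods have been analysed through Kolmogorov widths \cite{DPW13,MMT16} and entropy numbers \cite{LS23,Li24}. Like $N$, these quantities give nothing when the data is a large orthonormal system.

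Much more is known about sparsity alone. For bounded features and data, and coefficients of total mass one, Maurey's sampling argument \cite{Pis81} gives $O(\ep^{-2}\log(2\#\Sigma))$ features. First-order methods attain Maurey's bounds in $l^p$ norms \cite{MLVW17,CP19}. Reis and Rothvoss \cite{RR22} reduce the problem in any norm to vector balancing, and obtain $O(\ep^{-2}\log(2+\ep^2\#\Sigma))$ features. Their algorithm works with the whole matrix of values of functionals on features. GRIM is meant to work with only a few of its rows.

We show that a few rows are always enough. Call a recombination rule \emph{local} if it sees only the functionals already selected. We construct a local rule, \emph{priority recombination}, and leave the rest of GRIM unchanged. Theorem \ref{main} bounds the resulting number of steps by the shattering dimension, up to a logarithm, and gives a corresponding lower bound for every rule. The rule does not need to know this dimension. The table lists some consequences, with normalisations suppressed; see Subsection \ref{result} and Section \ref{examples}.

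\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
Hypothesis & Bound in \cite{LM22} & Expected steps here\\ \hline
Bounded data, packing number $P$ at scale $\asymp\ep$ & $P$ & $O(\ep^{-2}\log(2+\ep^2P))$\\
Packing numbers $O(r^{-p})$ at scale $r$ & $O(\ep^{-p})$ & $O(\ep^{-2p/(p+2)})$, sharp\\
Data and features an orthonormal basis of $\R^{\n}$ & $\n$ & $O(\ep^{-1})$\\
Kernel quadrature example of \cite{LM22} & $\exp(O(\log^2(1/\ep)))$ & $O(\log(1/\ep))$
\end{tabular}
\end{center}

Our contribution concerns the number of greedy steps taken by a local rule, rather than the existence of sparse approximations. In the first row, for instance, the order of sparsity is that of \cite{RR22}. What is new is that it is reached after selecting only that many functionals. We do not know whether the logarithm in the general bound is necessary. Our absolute constants are large and have not been optimised.

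Several ingredients have precedents. The rule combines the random priorities of Duffield, Lund and Thorup \cite{DLT07} with a reweighting similar to survey calibration \cite{DS92}. Rothvoss \cite{Rot17} used a convex programme with a random objective to find partial colourings. Determinant potentials are familiar from \cite{DPW13,LS23} and from the second-order perceptron \cite{CCG05}. We also use the symmetrisation method of Vapnik and Chervonenkis \cite{VC71}, a cell counting theorem of Vershynin \cite{Ver05}, and the restricted invertibility theorem in the form due to Spielman and Srivastava \cite{SS12}. For convex optimisation, oracle complexity has recently been bounded through the larger \emph{sequential} shattering dimension \cite{BGMM26}.

The paper is organised as follows. Section \ref{framework} fixes the setting and recalls the theorem of \cite{LM22}. Section \ref{thinning} defines priority recombination, Section \ref{algorithm} states the algorithm, and Section \ref{cost} records the cost of a step. Section \ref{analysis} states and proves the main theorem. Section \ref{examples} gives examples showing that its hypotheses are needed.

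\section{Mathematical Framework \& Motivation}
\label{framework}

Let $X$ be a real Banach space and $\n\ge2$. Let $\cf=\{f_1,\ldots,f_\n\}\subset X\setminus\{0\}$ and $a_1,\ldots,a_\n\in\R\setminus\{0\}$, and let $\Sigma\subset X^*$ have finite cardinality $\Lambda\ge1$. Put
\begin{equation}
\label{data}
\vph:=\sum_{i=1}^{\n}a_if_i,\qquad C:=\sum_{i=1}^{\n}|a_i|\,\|f_i\|_X,\qquad M:=\min\{\n-1,\Lambda\}.
\end{equation}
It is convenient to work with weights. Let $h_i:=\operatorname{sgn}(a_i)f_i/\|f_i\|_X$ and $\al_i:=|a_i|\|f_i\|_X/C$. For $x\in\R^\n$ and $\sigma\in\Sigma$ define
\[
u[x]:=C\sum_i x_ih_i,\qquad \hs:=(C\sigma(h_i))_{i=1}^{\n},\qquad \|x\|_\Sigma:=\max_{\sigma\in\Sigma}|\ip{\hs}{x}|.
\]
Then $\al$ lies in the simplex $\Delta:=\{w\in\R^\n:w\ge0,\ \sum_iw_i=1\}$ and $\vph=u[\al]$. The error of $u[w]$ over the data is $\|w-\al\|_\Sigma$.

The convergence theorem of \cite{LM22} concerns GRIM with one new functional per step. In this form the algorithm starts from $w_0:=0$. At step $t$ it selects $\sigma_t\in\Sigma$ maximising $|\ip{\hs}{w_{t-1}-\al}|$, and then finds $w_t$ with
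\begin{equation}
\label{admissible}
w_t\in\Delta,\qquad \#\{i:(w_t)_i\ne0\}\le t+1,\qquad |\ip{\hs_j}{w_t-\al}|\le\ep_0\quad(1\le j\le t).
\end{equation}
It stops once $\|w_t-\al\|_\Sigma\le\ep$. A \emph{recombination rule} is any way of choosing $w_t$ subject to \eqref{admissible}. It is \emph{local} if it uses only $\al$, the accuracy parameters, the vectors $\hs_1,\ldots,\hs_t$, and possibly its own random numbers.

Let $\Reach(\sigma_1,\ldots,\sigma_t)$ consist of those $\sigma\in X^*$ for which some $\beta\in\R^t$ satisfies
\[
\ep_0\|\beta\|_1+2C\Big\|\sigma-\sum_j\beta_j\sigma_j\Big\|_{X^*}\le\ep.
\]
Let $N$ be the greatest length of a sequence in $\Sigma$ in which no term after the first lies in the reach of its predecessors. Theorem 6.2 of \cite{LM22} states that GRIM takes at most $N$ steps, and it is also shown there that
\begin{equation}
\label{old}
N\le N_{\pack}\big(\Sigma,(\ep-\ep_0)/2C\big).
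\end{equation}
Here $N_{\pack}(\Sigma,r)$ is the largest number of elements of $\Sigma$ whose mutual $X^*$-distances exceed $r$.

Their argument applies to every rule. Indeed $\|\vph-u[w_t]\|_X\le2C$, so \eqref{admissible} makes the error at most $\ep$ throughout $\Reach(\sigma_1,\ldots,\sigma_t)$, and $\sigma_{t+1}$ must lie outside this set. Thus $N$, which resembles the eluder dimension of \cite{RV13}, allows for the worst choice of $w_t$ at each step. We ask what a good choice can achieve.

\section{Priority Recombination Thinning}
\label{thinning}

We use ordinary recombination in the following form \cite[Lemma 3.1]{LM22}. Given $w\in\Delta$ and $L\subset\Sigma$, it returns $w'\in\Delta$ with at most $\#L+1$ non-zero entries such that $\ip{\hs}{w'}=\ip{\hs}{w}$ for all $\sigma\in L$.

Fix $\eta>0$ and numbers $U_1,\ldots,U_\n\in(0,1)$. For a real parameter $n>0$ set
\begin{equation}
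\label{Q}
b_i:=n\al_i,\qquad q_i:=\frac{(U_i+b_i)^2}{1+b_i},\qquad
Q_n(w):=\sum_{i=1}^{\n}\left(U_i\frac{w_i}{\al_i}+\frac{q_i}{2}\Big(\frac{w_i}{\al_i}\Big)^2\right).
\end{equation}
The linear part of $Q_n$ favours features of high \emph{priority} $\al_i/U_i$. The quadratic part spreads the weight among them. For $L\subset\Sigma$ define
\begin{align}
\cw(L)&:=\{w\in\Delta:|\ip{\hs}{w-\al}|\le\eta\text{ for all }\sigma\in L\},\\
\label{Phi}
\Phi_{n,L}(w)&:=Q_n(w)+\frac1{2\eta^2}\sum_{\sigma\in L}\ip{\hs}{w-\al}^2 .
\end{align}

\noindent\textbf{Priority Recombination Step}

\noindent Let $L\subset\Sigma$ have cardinality $t\ge1$. If $t\ge\n-1$, return $\al$. Otherwise proceed as follows.
\begin{enumerate}[label=(\Alph*)]
\item Let $T$ be the power of two with $T\le t<2T$, and put $n:=2^{-29}T$.
\item Let $w$ minimise $\Phi_{n,L}$ over $\cw(L)$.
\item If $w$ has at most $t+1$ non-zero entries, return it. If not, apply ordinary recombination to $w$ and $L$ and return the result.
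\end{enumerate}

\begin{lemma}[\textbf{Priority Recombination Thinning}]
\label{rule}
If $\eta\le\ep_0$, the Priority Recombination Step is a well-defined local recombination rule.
\end{lemma}

\begin{proof}
The set $\cw(L)$ is compact and convex and contains $\al$, and $\Phi_{n,L}$ is strictly convex. So there is a unique minimiser. Ordinary recombination maps $\cw(L)$ into itself, so the output satisfies \eqref{admissible}. No functional outside $L$ is used.
\end{proof}

\section{The Priority GRIM Algorithm}
\label{algorithm}

\noindent\textbf{Priority GRIM}
\begin{enumerate}[label=(\Alph*)]
\item Fix $\ep>\ep_0>0$ and $0<\eta\le\min\{\ep_0,\ep/64\}$. Draw $U_1,\ldots,U_\n$ independently and uniformly from $(0,1)$. Set $w_0:=0$ and $L_0:=\varnothing$.
\item At step $t\ge1$, select $\sigma_t\in\Sigma$ maximising $|\sigma(\vph-u[w_{t-1}])|$, with ties broken by any fixed ordering of $\Sigma$. Put $L_t:=L_{t-1}\cup\{\sigma_t\}$.
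\item Obtain $w_t$ by applying the Priority Recombination Step to $L_t$.
\item If $\|w_t-\al\|_\Sigma\le\ep$, stop and return $u[w_t]$. Otherwise go on to step $t+1$.
\end{enumerate}

The same $U_i$ are used at every step. As $\eta<\ep$, no functional is selected twice, so $\#L_t=t$. If step $M$ is reached, then $L_M=\Sigma$ or $w_M=\al$. Hence the algorithm always stops by step $M$ with the required accuracy. When only $\ep$ is prescribed, the natural choice is $\ep_0=\eta=\ep/64$.

\section{Complexity Cost}
\label{cost}

Each step needs one maximisation over $\Sigma$, as in \cite{LM22}; the stopping test and the next selection share it. This is the only access to $\Sigma$, so the data may be given implicitly by a maximisation routine.

The remaining work at step $t$ does not depend on $\Lambda$. It consists of $\n$ evaluations of $\sigma_t$, one strictly convex quadratic programme over $\Delta$ with $2t$ further linear inequalities, and at most one ordinary recombination with $t+1$ equations. The quadratic programme is the extra cost of a step compared with \cite{LM22}.

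\section{Convergence Analysis}
\label{analysis}

Subsection \ref{notation} defines the shattering dimension and states the results we quote. Subsection \ref{result} states the main theorem and derives its consequences. The lemmata of Subsection \ref{lemmata} are combined to prove it in Subsection \ref{proof}.

\subsection{Notation and Conventions}
\label{notation}

Logarithms are natural and $x_+:=\max\{x,0\}$. For $I\subset\{1,\ldots,\n\}$ we view $\R^I$ as a coordinate subspace of $\R^\n$, with orthogonal projection $P_I$. The volume of a subset of $\R^I$ is its $\#I$-dimensional Lebesgue measure, and $\vol(\R^\varnothing):=1$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semi-definite.

For $\theta>0$, call $I$ \emph{$\theta$-shattered} if
\begin{equation}
\label{shdef}
\max_{\sigma\in\Sigma}\left|\sigma\Big(\sum_{i\in I}x_i\frac{f_i}{\|f_i\|_X}\Big)\right|\ge\theta\|x\|_1\qquad\text{for all }x\in\R^I.
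\end{equation}
The \emph{shattering dimension} $\sh(\theta)$ is the largest cardinality of such a set. By duality, \eqref{shdef} says that the absolutely convex hull of $\Sigma$ realises every pattern of values $\pm\theta$ on these normalised features. So $\sh$ is the fat-shattering dimension of that hull on the normalised features; see \cite{KS94,MS04}. It is non-increasing in $\theta$ and does not increase when features are removed. We write $d(s):=\sh(s/C)$. This is the largest $\#I$ such that $\|x\|_\Sigma\ge s\|x\|_1$ on $\R^I$.

The proof of the main theorem uses the following two results.
\begin{description}
\item[Cell counting \textnormal{\cite[Theorem 2.4]{Ver05}}.] A compact convex set $Z\subset\R^I$ contains at most $1+\sum_{\varnothing\ne J\subset I}c_J$ points of $\Z^I$. Here $c_J$ is the number of cubes $y+[0,1]^J$, $y\in\Z^J$, contained in $P_JZ$.
\item[Restricted invertibility \textnormal{\cite[Theorem 2, with parameter $1/2$]{SS12}}.] Suppose $\sum_{j=1}^m v_jv_j^\top$ is the identity and $P$ is an orthogonal projection of rank $\nu\ge1$. Then there is a set $S$ with $\#S\ge\lfloor\nu/4\rfloor$ such that $\|\sum_{j\in S}c_jPv_j\|_2^2\ge\frac{\nu}{4m}\sum_{j\in S}c_j^2$ for all $c\in\R^S$.
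\end{description}
Two more are needed only for Corollary \ref{cor}.
\begin{description}
\item[Spencer's theorem \textnormal{\cite{Spe85}, \cite[Theorem 3]{RR22}}.] If $k\le m$ and $A\in[-1,1]^{m\times k}$, then some $x\in\{-1,1\}^k$ has $\|Ax\|_\infty=O(\sqrt{k\log(2m/k)})$.
\item[Partial colouring \textnormal{\cite{LoM15}}.] Suppose finitely many $v_j\in\R^k$ and $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le k/16$. Then some $x\in[-1,1]^k$ has $\|x\|_1\ge k/4$ and $|\ip{v_j}{x}|\le c_j\|v_j\|_2$ for all $j$.
\end{description}

\subsection{Main Theoretical Result}
\label{result}

\begin{theorem}[\textbf{Priority GRIM Convergence}]
\label{main}
In the setting of Section \ref{framework}, let $\ep>\ep_0>0$ and $0<\eta\le\min\{\ep_0,\ep/64\}$. Define
\begin{equation}
\label{Nstar}
D:=1+\sh\Big(\frac{2^{-32}\eta}{C}\Big)\qquad\text{and}\qquad
N_*:=D+\frac1{\log(\ep/\eta)}\int_{\ep/C}^{D\ep/C}\sh(\theta)\,\frac{d\theta}{\theta}.
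\end{equation}
Let $\tau$ be the number of steps taken by Priority GRIM.
\begin{enumerate}[label=\textbf{\upshape(\Roman*)}]
\item For every outcome of the random numbers, $\tau\le\min\{N,M\}$. The output $u=\sum_ic_if_i$ has at most $\tau+1$ non-zero coefficients, and satisfies
\[
a_ic_i\ge0\ \text{ for all }i,\qquad\sum_i|c_i|\,\|f_i\|_X=C,\qquad\max_{\sigma\in\Sigma}|\sigma(\vph-u)|\le\ep.
\]
\item For every real $m\ge N_*$,
\begin{equation}
\label{tail}
\Prob(\tau>2^{31}m)\le3e^{-m}.
\end{equation}
In particular,
\[
\E\tau\le2^{33}N_*\le2^{33}D\Big(1+\frac{\log D}{\log(\ep/\eta)}\Big).
\]
\item Conversely, suppose $k:=\sh(2\ep/C)\ge2$. Then there is a sub-collection of $\cf$, with coefficients giving the same constant $C$, on which GRIM takes at least $k/2-1$ steps with any recombination rule, local or not.
\end{enumerate}
\end{theorem}

Part (I) retains the bound of \cite{LM22}, and part (II) is the improvement. To compare (II) with (III), fix $\cf$, $\Sigma$ and $C$, and take $\ep_0=\eta=\ep/64$. Consider the expected number of steps of the best local rule, in the worst case over sub-collections of $\cf$ and their coefficients. It lies between
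\[
\tfrac12\sh(2\ep/C)-1\qquad\text{and}\qquad O(D\log2D),\quad\text{where }D=1+\sh(2^{-38}\ep/C).
\]

The logarithm is absent in two situations. First, if $\ep/\eta\ge D^\kappa$ for some $\kappa>0$, then $N_*\le(1+1/\kappa)D$. Second, if $\eta=\ep/64$, then integrating in \eqref{Nstar} and using $\log D\le D$ shows, for $c\ge0$ and $A,\gamma>0$, that
\begin{equation}
\label{poly}
\sh(\theta)\le c+(A/\theta)^\gamma\ \text{ for all }\theta>0
\qquad\Longrightarrow\qquad \E\tau=O_{c,\gamma}\big(1+(AC/\ep)^\gamma\big).
\end{equation}

We now express the bound through packing numbers, for comparison with \eqref{old}.

\begin{corollary}[\textbf{Packing Number Bounds}]
\label{cor}
Take $\ep_0=\eta=\ep/64$, and suppose $R:=\max_{\sigma\in\Sigma}\|\sigma\|_{X^*}>0$.
\begin{enumerate}[label=\upshape(\alph*)]
\item With $P:=N_{\pack}(\Sigma,2^{-39}\ep/C)$,
\[
\E\tau=O\left(1+\frac{C^2R^2}{\ep^2}\log\Big(2+\frac{P\ep^2}{C^2R^2}\Big)\right).
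\]
\item Let $A,p>0$. If $N_{\pack}(\Sigma,r)\le(A/r)^p$ for $0<r\le A$, then $\E\tau=O_p\big(1+(AC/\ep)^{2p/(p+2)}\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $I$ be $\theta$-shattered, with $k:=\#I\ge1$. Identify each functional with its vector of values on the normalised features indexed by $I$. Recall that a maximal $r$-packing is an $r$-net.

(a) Let $\theta\ge2^{-38}\ep/C$. A maximal packing at scale $2^{-39}\ep/C$ still satisfies \eqref{shdef} with $\theta/2$ in place of $\theta$. This forces $k\le P$, and Spencer's theorem then gives $\theta k=O(R\sqrt{k\log(2P/k)})$. An inequality $k\le a\log(2P/k)$ implies $k\le a\max\{1,\log(2P/a)\}$. Hence
\[
\sh(\theta)=O(g(\theta)),\qquad g(\theta):=(R/\theta)^2\log(2+P\theta^2/R^2).
\]
For $\lambda\ge1$ we have $g(\theta/\lambda)\le\lambda^2g(\theta)$ and $g(\lambda\theta)\le\lambda^{-2}(1+2\log_2\lambda)g(\theta)$. Therefore $N_*=O(1+g(\ep/C))$.

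(b) We combine chaining with partial colouring, following Matou\v sek \cite{Mat95}. Assume $k\ge64$. For $l\ge0$ let $r_l:=2^{-l}A(64/k)^{1/p}$, and let $\Sigma_l$ be a maximal $r_l$-packing. Then $\#\Sigma_l\le2^{lp}k/64$. Stop at a level where $\Sigma_l=\Sigma$.

Give each element of $\Sigma_0$ the threshold $0$. For $l\ge1$ and $\sigma\in\Sigma_l$, choose $\sigma'\in\Sigma_{l-1}$ within $r_{l-1}$ of $\sigma$, and give $\sigma-\sigma'$ the threshold $c_l:=4\sqrt{(p+1)l\log2}$. The sum in the partial colouring theorem is at most $\sum_{l\ge0}2^{-l}k/64=k/32$. Inserting the resulting $x$ into \eqref{shdef} and telescoping gives
\[
\frac{\theta k}4\le\sum_{l\ge1}c_l\sqrt k\,r_{l-1}=O_p\big(Ak^{1/2-1/p}\big).
\]
So $\sh(\theta)\le64+O_p((A/\theta)^{2p/(p+2)})$, and \eqref{poly} applies.
\end{proof}

Finally, consider the kernel quadrature example in \cite[Subsection 6.2]{LM22}. The features are point masses, $C=1$, and $\Sigma$ consists of the sections of a kernel $\sum_j\lambda_je_j(x)e_j(y)$ with $|e_j|\le C_0$ and $0\le\lambda_j\le C_1e^{-C_2j}$. If $\#I>l$, some non-zero $x\in\R^I$ annihilates $e_1,\ldots,e_l$, and then $\|x\|_\Sigma\le C_0^2\sum_{j>l}\lambda_j\|x\|_1$. Hence $\sh(\theta)=O(\log(2/\theta))$ for $\theta\le1$. For $\ep\le1/2$, the choice $\ep_0=\eta=\ep^2/64$ gives $\E\tau=O(\log(1/\ep))$, with constants depending on $C_0,C_1,C_2$.

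\subsection{Supplementary Lemmata}
\label{lemmata}

The proof has two parts. Lemmas \ref{steiner}--\ref{sparse} show that, with high probability, the minimisers in the Priority Recombination Step are already sparse and their objective values are $O(T)$, simultaneously for all $L$. Lemmas \ref{spectral} and \ref{block} show that a long run of inaccurate minimisers forces large shattered sets to exist.

We begin with a version of the $l^1$ Steiner formula (cf.\ \cite{Lei12}).

\begin{lemma}[\textbf{Projection Bound}]
\label{steiner}
Let $Z\subset\R^I$ be non-empty, compact and convex. For $i\in I$ let $\psi_i:\R\to[0,1]$ be log-concave with finite integral $\ell_i$. Then
\[
\int_{\R^I}\sup_{z\in Z}\prod_{i\in I}\psi_i(v_i-z_i)\,dv\le\sum_{H\subset I}\vol(P_HZ)\prod_{i\in I\setminus H}\ell_i.
\]
\end{lemma}

\begin{proof}
Let $g$ be a bounded log-concave function on $\R$ with supremum $g^*$, and put $\tilde g(v):=\sup_zg(z)\psi_i(v-z)$. For $0<a<g^*$ we have
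\[
\{\tilde g>a\}\subset\{g>a\}+\{\psi_i>a/g^*\}.
\]
Both sets on the right are intervals, so the length of their sum is at most the sum of their lengths. Integrating over $a$ gives $\int\tilde g\le\int g+\ell_ig^*$.

For functions of several variables, let $S_i$ denote the operation $g\mapsto\tilde g$ in coordinate $i$, and let $R_i$ denote the supremum over coordinate $i$. Both preserve log-concavity, and $R_i$ commutes with $S_j$ for $j\ne i$. Fubini's theorem gives $\int S_ig\le\int g+\ell_i\int R_ig$. The integrand in the lemma is $(\prod_iS_i)\mathbf 1_Z$, so the result follows by applying this inequality to each coordinate in turn.
\end{proof}

For a non-empty polytope $K\subset\R^\n$ define
\[
\Psi(K):=\sum_J\vol(P_JK),\qquad\Psi_k(K):=\sum_{\#J\le k}\vol(P_JK).
\]
The next estimate has no dependence on $\n$, which keeps $\log\n$ out of Theorem \ref{main}.

\begin{lemma}[\textbf{Volume Bound}]
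\label{volume}
Let $K$ be a non-empty polytope in $\{z:\|z\|_1\le r\}$. Let $\beta_1,\ldots,\beta_\n>0$ have sum $B$, and let $k\ge0$. Suppose that no $P_JK$ with $\#J>k$ contains a translate of $\prod_{i\in J}[0,\beta_i]$. Then, for every $\lambda\ge1$,
\[
\log\Psi(K)\le\frac{8r}\lambda+\Big(1+\frac4\lambda\Big)B+(4+\log\lambda)k.
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} Apply cell counting to $x+Z$ and average over $x\in[0,1]^I$. The number of cubes in a set is at most its volume. So $\vol(Z)\le\sum_J\vol(P_JZ)$, where $J$ runs over $\varnothing$ and those subsets of $I$ for which $P_JZ$ contains a translate of $[0,1]^J$. Rescaling the coordinates by the $\beta_i$ gives
\[
\vol(P_IK)\le\sum_{J\subset I,\ \#J\le k}\vol(P_JK)\prod_{i\in I\setminus J}\beta_i.
\]
Multiplying by $\lambda^{\#I}$ and summing over $I$, we obtain
\begin{equation}
\label{dilate}
\Psi(\lambda K)\le\lambda^ke^{\lambda B}\Psi_k(K)\qquad(\lambda\ge1).
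\end{equation}

\emph{Step 2.} We claim that
\begin{equation}
\label{square}
\Psi_k(K)^2\le e^{2k+8r}\Psi(4K).
\end{equation}
Let $\Omega$ be the set of pairs $(J,y)$ with $\#J\le k$ and $y\in P_JK$. Equip it with volume measure on each piece, so that its total mass is $\Psi_k(K)$. Let $z(J,y)$ be the point of $K$ of least Euclidean norm that projects to $y$; this is a Borel function. Fix $\delta>0$, and let $\gamma_i$ be $\delta$ plus the average of $|z_i|$ over $\Omega$. Then $\sum_i\gamma_i\le r+\n\delta$.

For two points $(J,y)$ and $(J',y')$ of $\Omega$, with lifts $z$ and $z'$, put
\[
F:=\sum_{i\in J}\frac{|z'_i|}{\gamma_i}+\sum_{i\in J'}\frac{|z_i|}{\gamma_i}.
\]
The average of $F$ over $\Omega^2$ is at most $2k$. By Jensen's inequality, $\int_{\Omega^2}e^{-F}\ge e^{-2k}\Psi_k(K)^2$.

To bound this integral from above, fix $J$ and $J'$ and let $I:=J\cup J'$. Define $v\in\R^I$ to equal $y$ on $J$ and $y'$ on $J'\setminus J$. The variables $(y,y')$ are then a rearrangement of $(v,P_{J\cap J'}y')$. The vector $P_I(z+z')-v$ equals $z'$ on $J$ and $z$ on $J'\setminus J$. Consequently
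\[
F\ge\min_{x\in P_I(2K)}\sum_{i\in I}\frac{|v_i-x_i|}{\gamma_i}
\qquad\text{and}\qquad F\ge\sum_{i\in J\cap J'}\frac{|y'_i|}{\gamma_i}.
\]
Average these two inequalities, and apply Lemma \ref{steiner} with $\psi_i(s)=e^{-|s|/(2\gamma_i)}$ and $\ell_i=4\gamma_i$. The pair $(J,J')$ then contributes at most
\[
\Big(\prod_{i\in J\cap J'}4\gamma_i\Big)\sum_{H\subset I}\vol(P_H(2K))\prod_{i\in I\setminus H}4\gamma_i.
\]
The first factor, summed over all pairs with union $I$, equals $\prod_{i\in I}(2+4\gamma_i)$. Summing next over $I\supset H$ gives
\begin{align*}
\int_{\Omega^2}e^{-F}
&\le\sum_H\vol(P_H(2K))\prod_{i\in H}(2+4\gamma_i)\prod_{i\notin H}\big(1+4\gamma_i(2+4\gamma_i)\big)\\
&=\sum_H\vol(P_H(4K))\prod_{i\in H}(1+2\gamma_i)\prod_{i\notin H}(1+4\gamma_i)^2
\le e^{8\sum_i\gamma_i}\Psi(4K).
\end{align*}
Letting $\delta\to0$ proves \eqref{square}.

\emph{Step 3.} Combining \eqref{square} with \eqref{dilate} for $\lambda=4$ gives $\log\Psi_k(K)\le8r+4B+4k$. The polytope $K/\lambda$ satisfies the hypotheses with $r/\lambda$ and $\beta_i/\lambda$. Applying the last bound, and then \eqref{dilate}, to $K/\lambda$ completes the proof.
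\end{proof}

The constraint $\sum_iw_i=1$ leads to a variant of shattering, which we compare with \eqref{shdef}.

\begin{lemma}[\textbf{Zero-Sum Shattering}]
\label{zerosum}
Let $s>0$. If $\|x\|_\Sigma\ge s\|x\|_1$ for all $x\in\R^J$ with $\sum_ix_i=0$, then $\#J\le2d(s/2)+1$.
\end{lemma}

\begin{proof}
Assume $J\ne\varnothing$. Let $x^0$ minimise $\|\cdot\|_\Sigma$ over the vectors in $\R^J$ with coordinate sum $1$; the hypothesis makes this problem coercive. Let $I$ consist of the $\lfloor\#J/2\rfloor$ indices in $J$ with the smallest $|x^0_i|$. If $x\in\R^I$ has coordinate sum $c$, then $\|cx^0\|_\Sigma\le\|x\|_\Sigma$. Therefore
\[
2\|x\|_\Sigma\ge\|x-cx^0\|_\Sigma\ge s\big(\|x\|_1-|c|\,\|P_Ix^0\|_1+|c|\,\|P_{J\setminus I}x^0\|_1\big)\ge s\|x\|_1.
\]
Hence $\#I\le d(s/2)$.
\end{proof}

For the rest of this subsection, fix a power of two $T\ge2^{29}D$ and put
\[
n:=2^{-29}T\ge D,\qquad r:=T/2=2^{28}n.
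\]
Let $b_i$, $q_i$ and $Q:=Q_n$ be as in \eqref{Q}, and write $\Phi_L:=\Phi_{n,L}$. With $bg:=(b_ig_i)_i$, define
\[
\cg:=\Big\{\lambda_0\mathbf 1+\sum_{\sigma\in\Sigma}\lambda_\sigma\hs:\ \lambda_0\in\R,\ \sum_\sigma|\lambda_\sigma|\le\frac{2^{30}}\eta\Big\},
\qquad K:=\{bg:g\in\cg,\ \|bg\|_1\le r\}.
\]
Then $K$ is a symmetric polytope that does not depend on $U=(U_i)_i$. For $z\in\R^\n$ let
\[
m_i(z):=\#\{j\in\Z_{\ge0}:j+U_i\le z_i\}=(\lfloor z_i-U_i\rfloor+1)_+,\qquad S(z):=\sum_im_i(z).
\]
Note that $\E S(z)=\|z_+\|_1$. Finally, let $Y_i:=b_i^2/q_i$.

\begin{lemma}[\textbf{Typical Priorities}]
\label{event}
With probability at least $1-3e^{-n}$, both of the following hold:
\begin{equation}
\label{good}
\sum_iY_i\le4n,\qquad\qquad\sup_{z\in K}\big|S(z)-\|z_+\|_1\big|\le2^{-8}r.
\end{equation}
\end{lemma}

\begin{proof}
Direct integration gives $\E Y_i=b_i$, and clearly $Y_i\le1+b_i$. If $b_i\ge1$, then $e^{Y_i/2}\le e^{b_i}$. If $b_i<1$, then $Y_i\le2$, so $\E e^{Y_i/2}\le1+(e-1)b_i/2\le e^{b_i}$. By independence and Markov's inequality, the first estimate fails with probability at most $e^{-n}$.

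For the second estimate, suppose $P_JK$ contains a translate of $\prod_{i\in J}[0,b_i]$. By symmetry and convexity, $P_J\cg\supset[-\frac12,\frac12]^J$. So every $x\in\R^J$ with zero sum satisfies
\[
\tfrac12\|x\|_1\le\sup_{g\in\cg}\ip gx=2^{30}\eta^{-1}\|x\|_\Sigma.
\]
Lemma \ref{zerosum} gives $\#J\le2d(2^{-32}\eta)+1\le2n$. Lemma \ref{volume}, with $B=n$, $k=2n$ and $\lambda=2^{26}$, now yields
\begin{equation}
\label{entropy}
\log\Psi(K)\le2^{-23}r+46n.
\end{equation}

Let $\Pi(U)$ be the number of distinct vectors $\lfloor z-U\rfloor$ with $z\in K$. Each such vector $y\in\Z^\n$ has $y+U\in K-[0,1]^\n$. So Lemma \ref{steiner}, with $\psi_i=\mathbf 1_{[-1,0]}$, gives
\[
\E\,\Pi(U)\le\vol(K-[0,1]^\n)\le\Psi(K).
\]

Let $U'$ be an independent copy of $U$, with counts $m'_i(z)$, and put $\xi_i(z):=m_i(z)-m'_i(z)\in\{-1,0,1\}$. As $z$ ranges over $K$, the vector $\xi(z)$ takes at most $\Pi(U)\Pi(U')$ values. Exchanging $U_i$ and $U'_i$ changes the sign of $\xi_i$ and preserves the law of $(U,U')$. Make these exchanges independently at random, bound the supremum by a sum, and use $\cosh x\le e^{x^2/2}$. For $\zeta:=2^{-11}$ and either choice of sign, this gives
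\[
\E\sup_{z\in K}\exp\Big(\pm\zeta\sum_i\xi_i(z)-\frac{\zeta^2}2\sum_i\xi_i(z)^2\Big)\le\E\big[\Pi(U)\Pi(U')\big]\le\Psi(K)^2.
\]
Write $\delta(z):=|S(z)-\|z_+\|_1|$. We have $\xi_i^2\le m_i+m'_i$ and $S(z)+\|z_+\|_1\le\delta(z)+2r$. Jensen's inequality in $U'$ therefore gives
\[
\E\sup_{z\in K}\exp\big(\tfrac12\zeta\delta(z)-\zeta^2r\big)\le2\Psi(K)^2.
\]
By Markov's inequality and \eqref{entropy}, outside an event of probability at most $2e^{-n}$,
\[
\sup_{z\in K}\delta(z)\le2\zeta r+\frac2\zeta\big(2\log\Psi(K)+n\big)\le2^{-10}r+2^{-10}r+93\cdot2^{12}n\le2^{-8}r.\qedhere
\]
\end{proof}

Let $\ce$ denote the event \eqref{good}. The remaining lemmata are deterministic statements on $\ce$. We study the quadratic programme through the concave function
\[
\Theta(z):=\sum_iz_i-\sum_i\frac{(z_i-U_i)_+^2}{2q_i}.
\]
Minimising one coordinate at a time shows that, for every $g\in\R^\n$,
\begin{equation}
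\label{dual}
\Theta(bg)=\min_{w\ge0}\big\{Q(w)+n\ip g{\al-w}\big\},
\qquad\text{attained only at }\ w_i=\frac{\al_i(b_ig_i-U_i)_+}{q_i}.
\end{equation}

\begin{lemma}[\textbf{Dual Localisation}]
\label{local}
On $\ce$, if $g\in\cg$ and $\Theta(bg)\ge0$, then $\|bg\|_1<r$. In particular $\Theta(bg)\le r$ for all $g\in\cg$.
\end{lemma}

\begin{proof}
The second claim follows from the first, since $\Theta(z)\le\|z\|_1$. Suppose the first fails. As $\Theta$ is concave and $\Theta(0)=0$, scaling down gives $z\in K$ with $\|z\|_1=r$ and $\Theta(z)\ge0$. Then $\sum_iz_i\ge0$, so $\|z_+\|_1\ge r/2$. Put $m_i:=m_i(z/32)$. By \eqref{good}, $\sum_im_i\ge r/64-r/256$. We claim that
\begin{equation}
\label{pointwise}
\frac{(z_i-U_i)_+^2}{q_i}\ge\frac{31^2}4(m_i-5Y_i).
\end{equation}
This is trivial if $m_i=0$. Otherwise let $s:=m_i-1+U_i$. Then $z_i\ge32s$, and so $z_i-U_i\ge31s$. There are two cases.

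If $U_i\ge b_i$, then $q_i\le4U_i^2$ and $s\ge m_iU_i$. Hence $s^2/q_i\ge m_i/4$.

If $U_i<b_i$, then $Y_i\ge(1+b_i)/4$. Since $q_i\le1+b_i$,
\[
\frac{s^2}{q_i}\ge\frac{s^2}{1+b_i}\ge s-\frac{1+b_i}4\ge m_i-1-Y_i\ge m_i-5Y_i.
\]
As $s^2/q_i\ge0$, it is also at least $(m_i-5Y_i)/4$. This proves \eqref{pointwise}.

Summing \eqref{pointwise} over $i$ gives
\[
\Theta(z)\le r-\frac{31^2}8\Big(\frac{3r}{256}-20n\Big)<0,
\]
a contradiction.
\end{proof}

\begin{lemma}[\textbf{Sparsity of the Minimisers}]
\label{sparse}
On $\ce$ there is $w^*\in\Delta$ with $\|w^*-\al\|_\Sigma\le\eta/4$ such that the following hold for every $L\subset\Sigma$ with $\#L<2T$.
\begin{enumerate}[label=\upshape(\alph*)]
\item $\Phi_L(w^*)\le T$.
\item The minimiser of $\Phi_L$ over $\cw(L)$ has at most $T$ non-zero entries.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply the minimax theorem on the product of $\Delta$ and the $l^1$ ball of coefficients $(\lambda_\sigma)_\sigma$. Then introduce a Lagrange multiplier for the constraint $\sum_iw_i=1$. By \eqref{dual} and Lemma \ref{local},
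\[
\min_{w\in\Delta}\Big\{Q(w)+\frac{2^{30}n}\eta\|w-\al\|_\Sigma\Big\}=\sup_{g\in\cg}\Theta(bg)\le r.
\]
Let $w^*$ attain this minimum. Then $Q(w^*)\le T/2$ and $\|w^*-\al\|_\Sigma\le\eta/4$. Hence $\Phi_L(w^*)\le T/2+T/16$, which gives (a).

For (b), let $w$ be the minimiser and put $e_\sigma:=\ip{\hs}{\al-w}$ for $\sigma\in L$. All the constraints are linear, so the Karush--Kuhn--Tucker conditions hold. They provide $p_0\in\R$ and multipliers $\nu_\sigma$ with $\nu_\sigma e_\sigma=\eta|\nu_\sigma|$ such that $w$ attains the minimum in \eqref{dual} for
\[
g:=\frac1n\Big(p_0\mathbf 1+\sum_{\sigma\in L}p_\sigma\hs\Big),\qquad p_\sigma:=\frac{e_\sigma}{\eta^2}+\nu_\sigma.
\]
We have $p_\sigma e_\sigma=e_\sigma^2/\eta^2+\eta|\nu_\sigma|\ge0$, and therefore
\[
\Theta(bg)=Q(w)+\sum_{\sigma\in L}p_\sigma e_\sigma\ge0.
\]
Since $x\le x^2+1/4$, we also have $\eta|p_\sigma|\le p_\sigma e_\sigma+1/4$. Summing over $L$, and then testing \eqref{dual} with $w^*$, gives
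\[
\eta\sum_{\sigma\in L}|p_\sigma|\le\Theta(bg)+\frac T2\le\frac T2+\frac\eta4\sum_{\sigma\in L}|p_\sigma|+\frac T2.
\]
Thus $\sum_\sigma|p_\sigma|/n\le2T/(n\eta)=2^{30}/\eta$, which means that $g\in\cg$. Lemma \ref{local} now shows that $bg\in K$.

By \eqref{dual}, $w_i>0$ only if $b_ig_i>U_i$, and in that case $m_i(bg)\ge1$. So, by \eqref{good}, the number of non-zero entries of $w$ is at most $S(bg)\le2r=T$.
\end{proof}

The Hessian of $Q$ is $W:=\diag(q_i/\al_i^2)$. On $\ce$ it satisfies
\begin{equation}
\label{trace}
\kappa:=\tr W^{-1}=n^{-2}\sum_iY_i\le\frac4n=\frac{2^{31}}T.
\end{equation}
This bound converts large singular values into shattered sets.

\begin{lemma}[\textbf{Singular Value Count}]
\label{spectral}
Let $A$ be a matrix with $T$ rows, each of the form $\hs/\eta$ with $\sigma\in\Sigma$. On $\ce$, for every $\mu>0$, at most $4d(2^{-17}\eta\mu)+3$ singular values of $AW^{-1/2}$ are $\mu$ or larger.
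\end{lemma}

\begin{proof}
Suppose there are $\nu\ge1$ such singular values, and let $P$ project onto the span of their right singular vectors. Then $\|Ax\|_2\ge\mu\|PW^{1/2}x\|_2$ for all $x$.

Let $k_i:=\lceil\n/(\kappa W_{ii})\rceil$, so that $\sum_ik_i\le2\n$. For each $i$ take $k_i$ copies of the $i$-th standard basis vector divided by $\sqrt{k_i}$. Apply restricted invertibility to this family and $P$. The selected vectors have linearly independent images, so they correspond to distinct coordinates. These form a set $I$ with $\lfloor\nu/4\rfloor\le\#I\le\nu$, and for $x\in\R^I$,
\[
\|PW^{1/2}x\|_2^2\ge\frac\nu{8\n}\sum_{i\in I}k_iW_{ii}x_i^2\ge\frac{\nu\|x\|_2^2}{8\kappa}\ge\frac{\|x\|_1^2}{8\kappa}.
\]
Using \eqref{trace}, we obtain
\[
\|x\|_\Sigma\ge\frac{\eta\|Ax\|_2}{\sqrt T}\ge\frac{\eta\mu}{\sqrt{8T\kappa}}\|x\|_1\ge2^{-17}\eta\mu\|x\|_1.
\]
Hence $\lfloor\nu/4\rfloor\le d(2^{-17}\eta\mu)$.
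\end{proof}

The final lemma is where the greedy choice of functional is used.

\begin{lemma}[\textbf{Number of Steps Bound}]
\label{block}
Suppose that $\ce$ holds and that Priority GRIM has not stopped after step $2T-1$. Then
\begin{equation}
\label{blockineq}
T\log\frac\ep\eta\le8\int_{2^{-17}\eta}^{T^{3/2}\ep}\big(1+d(s)\big)\frac{ds}s.
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho:=\ep/\eta\ge64$, and let $t$ range over $\{T,\ldots,2T-1\}$. We have $E_t:=\|w_t-\al\|_\Sigma>\ep$, so $t<\n-1$. By Lemma \ref{sparse}(b), ordinary recombination is not invoked at step $t$. Thus $w_t$ minimises $\Phi_t:=\Phi_{L_t}$ over $\cw(L_t)$.

The objectives increase with $t$ and the feasible sets shrink, while $w^*$ is always feasible. So the values $\phi_t:=\Phi_t(w_t)$ are non-decreasing and lie in $[0,T]$. The Hessian of $\Phi_t$ is
\[
H_t:=W+\eta^{-2}\sum_{j\le t}\hs_j\hs_j^\top,
\]
and first-order optimality gives
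\begin{equation}
\label{growth}
(w-w_t)^\top H_t(w-w_t)\le2\big(\Phi_t(w)-\phi_t\big)\qquad\text{for all }w\in\cw(L_t).
\end{equation}

\emph{Step 1: test vectors.} Call $t$ \emph{small} if $E_t\le\sqrt T\ep$. If $t$ is small and a later index in the range is small, let $\tilde w_t:=w_{t'}$ for the first such index $t'$. In all other cases let $\tilde w_t:=w^*$. Then $\tilde w_t\in\cw(L_{t+1})$ and $\|\tilde w_t-\al\|_\Sigma\le\sqrt T\ep$. The greedy choice of $\sigma_{t+1}$ gives
\[
|\ip{\hs_{t+1}}{w_t-\tilde w_t}|\ge E_t-\eta\ge E_t/2.
\]
Define $v_t:=\eta(w_t-\tilde w_t)/\ip{\hs_{t+1}}{w_t-\tilde w_t}$. Then
\begin{equation}
\label{test}
\ip{\hs_{t+1}}{v_t}=\eta,\qquad\|v_t\|_\Sigma\le2\eta\,\frac{E_t+\sqrt T\ep}{E_t}\le4\sqrt T\eta.
\end{equation}
By \eqref{growth}, $v_t^\top H_tv_t\le8\eta^2(\Phi_t(\tilde w_t)-\phi_t)/E_t^2$. If $t$ is not small, this is at most $8/\rho^2$. If $t$ is small, it is at most $8(\phi_{t'}-\phi_t)/\rho^2$, with $T$ in place of $\phi_{t'}$ for the last small index. These latter terms telescope, so
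\begin{equation}
\label{energy}
\sum_tv_t^\top H_tv_t\le16T/\rho^2.
\end{equation}

\emph{Step 2: a lower bound for a determinant.} For $1\le j\le T$, let $A$ have $j$-th row $\hs_{T+j}/\eta$ and let $V$ have $j$-th column $v_{T+j-1}$. By \eqref{test}, the $T\times T$ matrix $B:=AV$ has unit diagonal, and its entries are at most $4\sqrt T$ in modulus. Write $\beta_j^\top$ for its $j$-th row, and set
\[
\Gamma_0:=V^\top WV+\rho^{-2}\,\mathrm{Id},\qquad\Gamma_j:=\Gamma_{j-1}+\beta_j\beta_j^\top,\qquad G:=B\Gamma_0^{-1}B^\top.
\]
For $t=T+j-1$, the first $j-1$ rows of $A$ come from functionals in $L_t$. Hence $(\Gamma_{j-1})_{jj}\le v_t^\top H_tv_t+\rho^{-2}$, and by \eqref{energy} these $T$ numbers sum to at most $17T/\rho^2$. Since $(\beta_j)_j=1$, the Cauchy--Schwarz inequality gives
\[
\frac{\det\Gamma_j}{\det\Gamma_{j-1}}=1+\beta_j^\top\Gamma_{j-1}^{-1}\beta_j\ge\frac1{(\Gamma_{j-1})_{jj}}.
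\]
Multiplying over $j$ and using the arithmetic--geometric mean inequality, we find
\begin{equation}
\label{det}
\det(\mathrm{Id}+G)=\frac{\det\Gamma_T}{\det\Gamma_0}\ge\Big(\frac{\rho^2}{17}\Big)^T.
\end{equation}

\emph{Step 3: an upper bound.} Let $\mu_1,\ldots,\mu_T$ be the non-negative square roots of the eigenvalues of $G$. Since $G\preceq\rho^2BB^\top$, each $\mu_j$ is at most $4\rho T^{3/2}$.

With $Z:=W^{1/2}V$ we have $Z(Z^\top Z+\rho^{-2}\mathrm{Id})^{-1}Z^\top\preceq\mathrm{Id}$, and therefore $G\preceq AW^{-1}A^\top$. So Lemma \ref{spectral} bounds $\#\{j:\mu_j\ge\mu\}$. As $\log(1+\mu^2)\le\log2+2(\log\mu)_+$,
\begin{align*}
\log\det(\mathrm{Id}+G)&\le T\log2+2\int_1^{4\rho T^{3/2}}\#\{j:\mu_j\ge\mu\}\frac{d\mu}\mu\\
&\le T\log2+8\int_{2^{-17}\eta}^{T^{3/2}\ep}\big(1+d(s)\big)\frac{ds}s.
\end{align*}
Comparing with \eqref{det}, and using $\rho^2/34\ge\rho$, gives \eqref{blockineq}.
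\end{proof}

\subsection{Proof of Main Theoretical Result}
\label{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(I) By Lemma \ref{rule}, every $w_t$ satisfies \eqref{admissible}. So $\tau\le N$ by the argument recalled in Section \ref{framework}, and $\tau\le M$ by Section \ref{algorithm}. The output is $u[w_\tau]$, where $w_\tau\in\Delta$ has at most $\tau+1$ non-zero entries and $\|w_\tau-\al\|_\Sigma\le\ep$. This gives the remaining claims.

(II) Given $m\ge N_*$, choose a power of two $T$ with $2^{29}m\le T<2^{30}m$. Then $n=2^{-29}T\ge m\ge D$, so $\Prob(\ce)\ge1-3e^{-m}$ by Lemma \ref{event}. Suppose that $\ce$ holds and $\tau\ge2T$. Then \eqref{blockineq} holds.

Put $\rho:=\ep/\eta\ge2^6$ and $J:=\int_\ep^{D\ep}d(s)\,ds/s$, so that $N_*=D+J/\log\rho$. On the range of integration in \eqref{blockineq}, the function $1+d$ is non-increasing and at most $D$. We split this range into three parts.
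\begin{itemize}
\item The interval $[2^{-17}\eta,\ep]$ contributes at most $D\log(2^{17}\rho)\le4D\log\rho$.
\item By monotonicity, $[\ep,D^{3/2}\ep]$ contributes at most $\frac32\int_\ep^{D\ep}(1+d(s))\,ds/s\le\frac32(J+D)$.
\item The interval $[D^{3/2}\ep,T^{3/2}\ep]$ contributes at most $\frac32D\log(T/D)$.
\end{itemize}
Since $\log\rho\ge4$ and $\log x\le1+x/6$, we obtain
\[
T\le35D+\frac{12J}{\log\rho}+3D\log\frac TD\le38N_*+\frac T2.
\]
This contradicts $T\ge2^{29}N_*$. Hence $\tau<2T<2^{31}m$ on $\ce$, which proves \eqref{tail}. Integrating the tail bound gives $\E\tau\le2^{31}(N_*+3e^{-N_*})\le2^{33}N_*$. Finally, $J\le D\log D$.

(III) Let $I$ be $(2\ep/C)$-shattered with $\#I=k$. Use the features indexed by $I$, with target $\frac Ck\sum_{i\in I}f_i/\|f_i\|_X$, so that $\al$ is uniform on $I$. If $w\in\R^I$ has $j$ non-zero entries, then
\[
\|w-\al\|_\Sigma\ge2\ep\|w-\al\|_1\ge2\ep(1-j/k).
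\]
So accuracy $\ep$ requires $j\ge k/2$. By \eqref{admissible}, this takes at least $k/2-1$ steps.
\end{proof}

\section{Examples}
\label{examples}

In all three examples the features are the standard basis vectors of $\R^\n$ and $a_i=1/\n$. Thus $C=1$ and $\al$ is uniform.

\medskip\noindent\textbf{The tolerance is necessary.}
Let $X=l^2(\R^\n)$, let $\Sigma$ consist of the coordinate functionals, and let $\ep<1$. Then $N=\n$, whereas $\sh(\theta)=\min\{\n,\lfloor1/\theta\rfloor\}$. By \eqref{poly}, Priority GRIM with $\ep_0=\eta=\ep/64$ takes $O(1/\ep)$ steps in expectation, for every $\n$.

Now consider any rule with $\ep_0<1/\n$. By \eqref{admissible}, the $t$ selected coordinates of $w_t$ lie in $(0,2/\n)$. The remaining mass must sit on a single further coordinate, so the error is at least $1-(2t+1)/\n$. At least $((1-\ep)\n-1)/2$ steps are therefore needed. In particular, GRIM with exact interpolation takes order $\n$ steps here for fixed $\ep$, however the equations are shuffled. So for $\ep_0=0$ there is no bound in terms of the shattering dimension at a scale comparable to $\ep$.

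\medskip\noindent\textbf{Randomisation is necessary.}
Let $X=l^1(\R^\n)$ and $\ep=1/2$. Given a linear order on $\{1,\ldots,\n\}$, let $\Sigma$ consist of the indicators of its non-empty initial segments, with ties broken in favour of shorter segments. Testing \eqref{shdef} with alternating signs shows that $\sh(\theta)\le1/\theta$. So Priority GRIM with $\ep_0=\eta=\ep/64$ takes $O(1)$ steps in expectation, for every order.

Given a deterministic local rule, we construct an order on which it is slow. The first selected functional is the indicator of the whole set, whatever the order. Let $A_0:=\varnothing$. Once $w_t$ has been determined, let $A_t$ be the union of $A_{t-1}$ and the support of $w_t$, and place the new elements next in the order.

The error on the segment $A_t$ is $1-\#A_t/\n$, and longer segments have smaller error. Hence $\sigma_{t+1}$, and with it $w_{t+1}$, is determined by the part of the order already fixed, and the construction can continue. Since $\#A_t\le t(t+3)/2$, the algorithm cannot stop until $t(t+3)\ge\n$. Thus every deterministic local rule needs at least $\sqrt\n-2$ steps for some order.

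\medskip\noindent\textbf{The exponent in Corollary \ref{cor}(b) is sharp.}
Let $\n$ be a power of two and $X=l^1(\R^\n)$. Let $\Sigma$ consist of the rows of a Hadamard matrix, multiplied by $\n^{-1/p}$. Distinct elements of $\Sigma$ are at distance $2\n^{-1/p}$, so $N_{\pack}(\Sigma,r)\le(2/r)^p$ for $0<r\le2$. Orthogonality gives
\[
\|x\|_\Sigma\ge\n^{-1/p}\|x\|_2\ge\n^{-1/p-1/2}\|x\|_1.
\]
Take $\ep=\frac12\n^{-1/p-1/2}$. By Theorem \ref{main}(III), every rule needs at least $\n/2-1=\frac12(2\ep)^{-2p/(p+2)}-1$ steps.

\end{document}
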